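# How Many Conjunctive Clusters Are Enough? A Prime Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conjunctive clustering framework of Mishra, Ron, and Swaminathan, clusters are bicliques, and they are summarized by a list of ε-bicliques that dominate them. We ask how long the list must be to account for all the best clusters, meaning those whose size is within a constant factor of the eigenvalue bound. For data of density $p$, and clusters containing a $\rho_U$ fraction of the points and a $\rho_W$ fraction of the attributes, the logarithm of the worst-case length is
$$\frac{\log(1/\rho_U)\log(1/\rho_W)}{\log q}+o\Big(\log^2\frac1{\rho_U\rho_W}\Big),$$
where $q$ is the least prime power that is at least $1/p$. The leading constant is thus a step function of the density, although no algebraic structure is assumed. Sampling and container arguments give at best $1/p$ in place of $q$.

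**Keywords:** conceptual clustering, maximum edge biclique, graph containers, matroids

## 1. Introduction

Consider a retailer looking for large bundles of products that many customers buy together. In the bipartite graph joining customers to their purchases, a bundle and its buyers form a biclique. Mishra, Ron, and Swaminathan (2004) built a clustering framework on this observation. Their algorithm receives a number $k$ and returns at most $k$ nearly complete subgraphs, called ε-bicliques. Every large biclique is either *dominated* by one of these, meaning that it adds few new edges to it, or is not much larger than any of them.

The second alternative allows a cluster to be omitted simply because the list is full. This raises the question of how large $k$ must be before no cluster is omitted. A cluster automatically dominates all much smaller ones, so the question concerns the clusters of nearly maximum size. How many essentially different best clusters can a data set have?

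We measure size against the standard eigenvalue bound. Subtract the density $p$ from every entry of the data matrix, and let $\sigma$ be the spectral norm of the result. No biclique has more than $\sigma^2/(1-p)^2$ edges. We call a biclique *tight* if it has $\Omega(\sigma^2)$ edges.

### 1.1. Our results

Let $\ell_U=\log(1/\rho_U)$, $\ell_W=\log(1/\rho_W)$ and $\ell=\ell_U+\ell_W$. Logarithms are to base 2 unless a base is shown.

*Covering the tight bicliques.* In every bipartite graph, a list of
$$2^{\ell_U\ell_W/\log q+o(\ell^2)}$$
ε-bicliques dominates all tight bicliques whose sides have relative sizes at least $\rho_U$ and $\rho_W$ (Theorem 2). Here $q$ is the least prime power with $q\ge1/p$. The bound does not depend on the size of the graph, and its leading term does not depend on the accuracy parameters.

*A matching lower bound.* The constant $1/\log q$ is optimal for every $p$ (Theorem 3). Its first values are as follows.

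| Density $p$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $[\frac15,\frac14)$ | $[\frac17,\frac15)$ |
|---|---|---|---|---|---|
| Constant | $1$ | $1/\log3$ | $1/2$ | $1/\log5$ | $1/\log7$ |

There is no step at $p=1/6$, because 6 is not a prime power.

*Dominating all bicliques.* If an $n\times n$ graph has even one tight biclique, then $n^{(1/4+o(1))\log_q n}$ ε-bicliques dominate all of its bicliques. This is also optimal (Corollary 11).

### 1.2. The proof

The usual way to describe a biclique $(A,B)$ is by a few *seeds* from $A$, whose common neighborhood contains $B$. A seed costs $\ell_U$ bits and typically retains a $p$ fraction of the candidate attributes. This suggests a description length of $\ell_U\ell_W/\log(1/p)$. For $p=0.99$ the constant would be about 69, whereas the true constant is 1.

We show that when tight bicliques are numerous, their points predict one another. From $r$ seeds and a little side information, one can guess on the order of $p^{-r}$ essentially different points of $A$. The relation "these points predict that one" either yields a cheaper description directly or defines a matroid. A matroid with this many points has a minor that is a line with $q+1$ points, by a theorem of Geelen and Nelson (2010). This is where prime powers enter. For $q=2$ we find the line directly.

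The line turns one known point and one fresh seed into $q$ known points. Hence $t$ seeds yield about $q^t$ points of $A$, and these shrink the candidate attributes by a factor of about $q^t$.

### 1.3. Related work

*Seeds and containers.* For fixed $k$ and ε, Mishra et al. (2004) enumerate $2^{O(\ell_U\ell_W/\epsilon^2)+o(\ell^2)}$ sets of seeds. The same principle underlies the container method of Kleitman and Winston (1982), which Alon and Rödl (2005) applied under an eigenvalue hypothesis. The bipartite version of Haviv, Mattheus, Milojević, and Wigderson (2024) is closest to our setting. In our notation it spends $O(\log^2n/(1-p))$ bits on seeds. These arguments use only the shrinkage caused by the seeds themselves, so their constants grow without bound as $p\to1$.

*Aggregators.* Alon et al. (2025) showed that the cliques of any graph lie in $n^{O_\epsilon(\log n)}$ dense subgraphs, and that quasi-polynomially many may be needed. Bourneuf et al. (2026) give the analogue for bicliques, and polynomial bounds for strict hereditary classes of bipartite graphs. These results concern all cliques or bicliques. We restrict attention to the tight ones and obtain the exact leading constant. For eigenvalue bounds on the size of a biclique, see Haemers (2001).

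*Techniques.* Optimizing an entropy potential follows the strategy of Gowers, Green, Manners, and Tao (2025). Conditioning until another sample is uninformative is familiar from correlation rounding (Barak, Raghavendra, & Steurer, 2011). Our closure operator imitates algebraic closure in model theory. In algebraic settings, many coincidences are known to force groups and projective geometries (Elekes & Szabó, 2012; Bays & Breuillard, 2021). Our branching process adapts the doubling argument of Erdős and Rényi (1965).

### 1.4. Overview

Section 2 defines the problem and lists the results we use. Sections 3 and 4 prove that every family of tight bicliques has a large subfamily concentrated on few attributes. Section 5 derives the upper bound, and Section 6 gives the lower bound.

## 2. Preliminaries and problem definitions

Let $G=(U,W,E)$ be a bipartite graph. We call the elements of $U$ rows and those of $W$ columns. For a set $S$ on one side, $\Gamma(S)$ is the set of vertices on the other side adjacent to all of $S$. Similarly, $\Gamma_\epsilon(S)$ is the set of those adjacent to at least $(1-\epsilon)|S|$ vertices of $S$. A pair $(A,B)$ with $A\subseteq U$ and $B\subseteq W$ is a *biclique* if $A\subseteq\Gamma(B)$, and an *ε-biclique* if $A\subseteq\Gamma_\epsilon(B)$. Let $\mathcal B(\rho_U,\rho_W)$ be the set of bicliques with $|A|\ge\rho_U|U|$ and $|B|\ge\rho_W|W|$.

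**Definition 1.** Let two pairs span edge sets $E_1$ and $E_2$. The first *δ-dominates* the second if $|E_2\setminus E_1|\le\delta|E_1\cup E_2|$. It *δ-covers* the second if $|E_2\setminus E_1|\le\delta|E_2|$.

Domination is the notion of Mishra et al. (2004), and covering implies it.

Fix $0<p<1$ and put $\bar p=1-p$. Let $M(u,w)$ equal $\bar p$ on edges and $-p$ on non-edges, and let $\sigma=\|M\|$ be the spectral norm. The density of $G$ is the natural choice of $p$, but any choice is allowed. We write $M_{X,Y}$ for a submatrix.

Two inequalities follow from the definition of the norm. If at most an $\epsilon<\bar p$ fraction of $X\times Y$ consists of non-edges, then
$$(\bar p-\epsilon)^2|X||Y|\le\|M_{X,Y}\|^2.\tag{1}$$
For every $f\in\mathbb R^Y$,
$$\sum_{x\in X}\Big(\sum_{y\in Y}M(x,y)f(y)\Big)^2\le\|M_{X,Y}\|^2\|f\|_2^2.\tag{2}$$

**Definition 2.** A biclique $(A,B)$ is *$K$-tight* if $|A||B|\ge\sigma^2/K$.

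**Problem 1.** Fix $K\ge1$ and $p,\epsilon,\delta\in(0,1)$. Find the least $k=k(\rho_U,\rho_W)$ such that every bipartite graph has a list of at most $k$ ε-bicliques in which each $K$-tight member of $\mathcal B(\rho_U,\rho_W)$ is δ-covered by some entry.

We study $k$ as $\ell\to\infty$. Throughout, $q$ is the least prime power with $q\ge1/p$. Let $q_0$ be the preceding prime power, with $q_0=1$ if $q=2$. Then $q_0<1/p$, and $q\le2q_0$ because $(q_0,2q_0]$ contains a power of 2.

A *density matrix* is a positive semidefinite matrix of trace 1. Its von Neumann entropy $H(\Sigma)$ is the Shannon entropy of its eigenvalues, and is a concave function of $\Sigma$. Relative entropy is $\mathrm{KL}(\Sigma_1\|\Sigma_0)=\operatorname{tr}\Sigma_1(\log\Sigma_1-\log\Sigma_0)$. We use four known results.

**Fact A** (monotonicity of relative entropy; Lindblad, 1975). If $0\preceq\Pi\preceq\mathrm{Id}$ and $\pi_i=\operatorname{tr}(\Pi\Sigma_i)$, then $\mathrm{KL}(\Sigma_1\|\Sigma_0)$ is at least the relative entropy of Bernoulli$(\pi_1)$ with respect to Bernoulli$(\pi_0)$. In particular, it is at least $\pi_1\log(1/\pi_0)-1$.

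**Fact B** (Marcus, Spielman, & Srivastava, 2015). If a matrix has norm at most $\sigma$ and rows of Euclidean length at most $\lambda$, then for every $g$ its rows can be partitioned into $g$ submatrices of norm at most $\sigma/\sqrt g+\lambda$.

**Fact C** (Geelen & Nelson, 2010). Let $q\ge3$. A matroid of sufficiently large rank $s$ with no $U_{2,q+1}$-minor has at most $(q_0^s-1)/(q_0-1)$ parallel classes of non-loops. Here $U_{2,q+1}$ is the matroid on $q+1$ elements in which every pair is a base.

**Fact D** (Sudakov, Szemerédi, & Vu, 2005; see Fox & Sudakov, 2011). For every $c>0$ there is $c'>0$ with the following property. A bipartite graph with sides of size $m$ and at least $cm^2$ edges has a subset of each side, of size at least $c'm$, such that every vertex of one subset is joined to every vertex of the other by at least $c'm^2$ walks of length 3.

## 3. A stable family

For a family $\mathcal F$ of bicliques, with repetitions allowed, let $Y(\mathcal F)$ be the union of their column sets.

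**Theorem 1.** *For all $K\ge1$ and $0<\gamma\le1$ there is $D=D(p,K,\gamma)$ with the following property. Let $|U|=|W|=n\ge2$, and let $\mathcal F_0$ be a nonempty finite family of $K$-tight bicliques, each with $a$ rows and $b$ columns. Then some nonempty $\mathcal F\subseteq\mathcal F_0$ satisfies $|Y(\mathcal F)|\le Db$ and*
$$\log\frac{|\mathcal F_0|}{|\mathcal F|}\le\frac{\log(n/a)\log(n/b)}{\log q}+3\gamma\log^2n.\tag{3}$$

The proof occupies this section and the next.

### 3.1. Choosing the subfamily

For nonempty $\mathcal F\subseteq\mathcal F_0$, let $Z=(A,B)$ be a uniformly random member. Define a distribution on columns and a density matrix on rows by
$$\nu_{\mathcal F}=\mathbb E[\mathbf 1_B/b],\qquad\Sigma_{\mathcal F}=\mathbb E[\mathbf 1_A\mathbf 1_A^{\top}/a].$$
Put $\Lambda=\log(n/a)/\log q+\gamma\log n$ and
$$\Phi(\mathcal F)=\Lambda\log\frac{|Y(\mathcal F)|}{b}+\gamma\log n\cdot\big(H(\nu_{\mathcal F})+H(\Sigma_{\mathcal F})\big).$$

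Choose $\mathcal F$ to maximize $\log|\mathcal F|-\Phi(\mathcal F)$. Since $\Phi$ lies between 0 and the right side of (3), this choice satisfies (3). Write $Y=Y(\mathcal F)$ and $d=|Y|/b$. It remains to bound $d$.

Let $V$ be any random variable such that, given $V$, the member $Z$ is uniform on a subfamily $\mathcal F_V$. By maximality,
$$\Phi(\mathcal F)-\mathbb E\,\Phi(\mathcal F_V)\le\mathbb E\log\frac{|\mathcal F|}{|\mathcal F_V|}=I(Z;V)\le H(V).\tag{4}$$
Each of the three terms of $\Phi$ contributes a nonnegative amount to the left side, by monotonicity or concavity.

Suppose, for a contradiction, that there is a sequence of instances with $d\to\infty$, and hence $n\to\infty$. Until the end of Section 4, asymptotic notation refers to this sequence, and "late instances" means all but finitely many. Implied constants are uniform over instances and members $Z$. They do not depend on the parameters $\xi,\xi'$ used below, and any dependence on the parameter $t$ is shown by a subscript.

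**Definition 3.** The sequence has a *shortcut* if there is a constant $C\ge1$ such that, for every sufficiently large $t$, some instance admits a random set $R\subseteq U$ with
$$\Pr\big[R\subseteq A\text{ and }|Y\cap\Gamma(R)|\le Cq^{-t}|Y|\big]\ge n^{-C\sqrt t}(a/n)^t$$
for at least $|\mathcal F|/C$ members $(A,B)$.

**Lemma 1.** *There is no shortcut.*

**Proof:** Draw $Q=\lceil n^{C\sqrt t}(n/a)^t\rceil$ independent copies of $R$. Each of the members in question is *captured*, meaning that the displayed event holds for some copy, with probability at least $1/2$. Fix copies that capture a fraction $\mu\ge1/(2C)$ of $\mathcal F$.

Let $V$ be the index of the first copy capturing $Z$, or 0 if there is none. Then $H(V)\le1+\mu\log Q$, and $|Y(\mathcal F_V)|\le Cq^{-t}|Y|$ whenever $V\ne0$. By (4),
$$\Lambda(t\log q-\log C)\le2C+1+C\sqrt t\log n+t\log(n/a).$$
Since $\Lambda\le2\log n$, this gives $\gamma t\le2\log C+2C+1+C\sqrt t$, which fails for large $t$. □

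### 3.2. Rows that predict other rows

Fix an integer $r\ge1$, to be chosen in Lemma 7. Given $Z$, sample $r$ rows from $A$ and $j$ columns from $B$, uniformly and independently. Call this sample $T_j$, and call its rows the *seeds*. Given such a sample $T$, the member $Z$ is uniform among the members containing $T$. Write $\nu_T$ and $\Sigma_T$ for the distribution and density matrix of that subfamily.

For thresholds $\tau_T,\theta>0$, define
$$P_T(x,x')=\sum_{y:\ \nu_T(y)\le\tau_T}\nu_T(y)M(x,y)M(x',y),\qquad \mathrm{St}_T(x)=\{x':|P_T(x,x')|\ge\theta\}.$$
We call $\mathrm{St}_T(x)$ the *star* of $x$. It can be computed without knowing $Z$. By (2), for every $X\subseteq U$,
$$\theta^2|\mathrm{St}_T(x)\cap X|\le\sum_{x'\in X}P_T(x,x')^2\le\tau_T\|M_{X,Y}\|^2.\tag{5}$$
Thus a star has $O(\tau_Tab)$ elements. The next lemma shows that a constant fraction of them often lie in $A$.

**Lemma 2.** *There are $\theta,\eta>0$, depending only on $p,K,\gamma$, such that every instance has an index $j<4r$ and thresholds $\tau_T$ for which*
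$$\Pr\big[|\mathrm{St}_T(x)\cap A|\ge\eta\,\tau_Tab\big]\ge\eta.$$
*Here $T=T_j$, and $x$ is a further uniform row of $A$.*

**Proof:** Both $\mathbb EH(\nu_{T_j})$ and $\mathbb EH(\Sigma_{T_j})$ are nonincreasing in $j$. Since $H(T_{4r})\le5r\log n$, inequality (4) shows that their sum falls by at most $5r/\gamma$ between $j=0$ and $j=4r$. Choose $j<4r$ so that it falls by at most $5/\gamma$ between $j$ and $j+4$. Let $T=T_j$, and let $\bar y=(y_0,y_1,y_2,y_3)$ be four further columns sampled from $B$.

Consider two block diagonal density matrices with blocks indexed by $(T,\bar y)$:
$$\Sigma_1=\bigoplus\Pr[T,\bar y]\,\Sigma_{T,\bar y},\qquad\Sigma_0=\bigoplus\Pr[T]\prod_{i=0}^3\nu_T(y_i)\,\Sigma_T.$$
In the second, the four columns and $Z$ are mutually independent given $T$. The chain rule gives
$$\mathrm{KL}(\Sigma_1\|\Sigma_0)=\sum_{i=1}^3\mathbb E\big[H(\nu_{T_j})-H(\nu_{T_{j+i}})\big]+\mathbb E\big[H(\Sigma_{T_j})-H(\Sigma_{T_{j+4}})\big]\le\frac{15}\gamma.$$

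We now define a test. Put $\tau=\nu_T(y_0)$ and $Y^+=\{y:\nu_T(y)\ge\tau\}$, so that $|Y^+|\le1/\tau$. Let $\Delta$ be the diagonal matrix with entries $M(x,y_1)M(x,y_2)M(x,y_3)$. Let the block of $\Pi$ at $(T,\bar y)$ be
$$\frac1{Kab}\,\Delta M_{U,Y^+}M_{U,Y^+}^{\top}\Delta$$
if $\nu_T(y_i)\le\tau$ for $i=1,2,3$, and zero otherwise. Tightness gives $0\preceq\Pi\preceq\mathrm{Id}$.

Under $\Sigma_1$ the columns lie in $B$, so $\Delta\mathbf 1_A=\bar p^3\mathbf 1_A$. The displayed block therefore has quadratic form at least $\bar p^8|B\cap Y^+|/(Kb)$ at $\mathbf 1_A/\sqrt a$. Let $y'$ be a fifth column sampled from $B$. By exchangeability, with probability at least $1/20$ we have $\nu_T(y_i)\le\nu_T(y_0)\le\nu_T(y')$ for $i=1,2,3$. Hence $\operatorname{tr}(\Pi\Sigma_1)\ge\bar p^8/(20K)$. Fact A now gives $\operatorname{tr}(\Pi\Sigma_0)\ge\eta_0$ for some $\eta_0=\eta_0(p,K,\gamma)>0$.

Under $\Sigma_0$, averaging over each of $y_1,y_2,y_3$ produces a factor $P_T(x,x')$, computed with threshold $\tau$. The entries of $M_{U,Y^+}M_{U,Y^+}^\top$ have absolute value at most $1/\tau$. Therefore
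$$\mathbb E\Big[\frac1{\tau ab}\sum_{x'\in A}|P_T(x,x')|^3\Big]\ge\eta_0.$$
Here $\tau$ is independent of $(Z,x)$ given $T$. For each $T$, replace it by the value $\tau_T$ that maximizes the conditional expectation.

Take $\theta=\eta_0/(2K)$. By (5), the terms with $|P_T|<\theta$ contribute at most $\eta_0/2$. Since $|P_T|\le1$, the variable $|\mathrm{St}_T(x)\cap A|/(\tau_Tab)$ has mean at least $\eta_0/2$. By (5) it never exceeds $K/\theta^2$. The lemma follows with $\eta=\eta_0\theta^2/(4K)$. □

## 4. The geometry of seeds

We now use the stars to construct a shortcut, contradicting Lemma 1.

### 4.1. Systems and bases

Considering a single row shows that $\sigma^2\ge\min(p,\bar p)^2n$. Hence $a/d=ab/|Y|\ge\min(p,\bar p)^2/K$. Apply Fact B to $M_{U,Y}$ with $g=\lceil a/d\rceil$, and split the parts into pieces of size at most $\lceil n/g\rceil$. This partitions $U$ into at most $2g\le C_0a/d$ *cells* $X$, each satisfying
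$$\|M_{X,Y}\|^2\le K_1|Y|,\qquad|X|\le2dn/a.$$
Here $K_1=(\sqrt K+1)^2$, and $C_0$ depends only on $p$ and $K$.

Put $m_T=\tau_T|Y|$ and $\eta_1=\eta/(2C_0)$. By (5), a star has at most $K_1m_T/\theta^2$ elements in any cell. When the event in Lemma 2 holds, the cells contain on average at least $2\eta_1m_T$ elements of $\mathrm{St}_T(x)\cap A$. For a uniformly random cell $X$, it follows that
$$|\mathrm{St}_T(x)\cap A\cap X|\ge\eta_1m_T\tag{6}$$
with probability $\Omega(1)$.

For each of $\Omega(|\mathcal F|)$ members $Z$, we can therefore fix the cell $X$ and the columns of $T$ so that (6) holds for $\Omega(a^{r+1})$ choices of $x$ and the seeds $s_1,\dots,s_r$. By pigeonholing, we can also fix the cells containing these $r+1$ rows and retain $\Omega(d^{r+1})$ choices. Call these choices *good*.

Let $U_Z$ be the union of the at most $r+2$ cells just fixed, and let $A_Z=A\cap U_Z$. Then
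$$\|M_{U_Z,Y}\|^2=O(|Y|),\qquad|U_Z|=O(dn/a).\tag{7}$$
By (1), every nonempty $R\subseteq U_Z$ satisfies
$$|Y\cap\Gamma(R)|=O(|Y|/|R|).\tag{8}$$
Taking $R=A_Z$ shows that $|A_Z|=O(d)$.

**Lemma 3.** *After passing to a subsequence, and keeping a constant fraction of these members and of their good choices, the left side of (6) always equals the same constant $N\ge1$.*

**Proof:** Suppose that for every $t$, in infinitely many instances, at least half of these members have a good choice for which the left side of (6) is at least $2q^t$. Guess $T$, $x$ and $X$ uniformly among the $n^{O(1)}$ possibilities. Let $R$ be a random $q^t$-element subset of $\mathrm{St}_T(x)\cap X$, or empty if there is no such subset.

After a correct guess, a constant fraction of $\mathrm{St}_T(x)\cap X$ lies in $A$, so $R\subseteq A$ with probability $\Omega_t(1)$. By (8), this is a shortcut. Thus the left side of (6) is bounded for at least half of the members in all late instances, and pigeonholing completes the proof. □

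Extend each good choice by listing the $N$ rows counted in (6). This gives a set $\mathcal T_Z$ of tuples over $A_Z$, with coordinates named
$$\mathcal I=\{x,s_1,\dots,s_r,e_1,\dots,e_N\}.$$
We call the $e_i$ *star coordinates*. For a tuple $u$, we write $u_i$ for an entry and $u_J$ for its restriction to $J\subseteq\mathcal I$.

A *system* consists of an infinite subsequence of instances, $\Omega(|\mathcal F|)$ members in each, and $\Omega(d^{r+1})$ tuples of $\mathcal T_Z$ for each of those members.

**Definition 4.** A *rule* on $J\subseteq\mathcal I$ assigns to each member $Z$ of a system a map $\phi_Z$ from $U^J$ to subsets of $U$. For some constant $c$, these subsets must have size at most $c$, and each instance must use at most $n^c$ different maps. We write $i\in\mathrm{cl}(J)$ if some rule satisfies $u_i\in\phi_Z(u_J)$ for all members and tuples of the system.

Rules can be composed, so $\mathrm{cl}$ is a closure operator. Passing to a smaller system can only enlarge closures. Fix a system with the largest number of pairs $(i,J)$ such that $i\in\mathrm{cl}(J)$, and let $\mathcal T_Z$ now denote its sets of tuples. Maximality gives the following property.

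> **(R)** Let $i\notin\mathrm{cl}(J)$, let $\phi$ be a rule on $J$, and let $\xi'>0$. In late instances, all but at most $\xi'|\mathcal F|$ members have at most $\xi'd^{r+1}$ tuples with $u_i\in\phi_Z(u_J)$.

Indeed, otherwise those tuples would form a system with one more such pair.

If $\mathrm{cl}(J)=\mathcal I$, then $|\mathcal T_Z|=O(d^{|J|})$, so $|J|\ge r+1$. Call $J$ a *base* if $\mathrm{cl}(J)=\mathcal I$ and $|J|=r+1$.

Write $S=\{s_1,\dots,s_r\}$, and use $+$ and $-$ for adding and removing an element. All our tuples have $m_T\le N/\eta_1$, so the sets $\mathrm{St}_T(v)\cap U_Z$ have bounded size by (5). As functions of $v$ and the seeds, these sets depend on $Z$ only through the fixed columns and cells. They therefore define rules, showing that $S+x$ is a base. Since $P_T$ is symmetric, $S+e$ is also a base for every star coordinate $e$.

We will use Lemma 1 in the following form.

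**Lemma 4.** *There is no constant $C$ such that the following holds for every large $t$ in all late instances. At least $|\mathcal F|/C$ members $Z$ have a map $\psi_Z$ from $U^t$ to sets of $O_t(1)$ rows, where*

1. *at most $n^{C\sqrt t}$ different maps occur, and*
2. *for $\Omega_t(d^t)$ sequences $\bar s\in U_Z^t$, the set $R=A\cap\psi_Z(\bar s)$ satisfies $|Y\cap\Gamma(R)|\le Cq^{-t}|Y|$.*

**Proof:** Guess the pair $(U_Z,\psi_Z)$, then a sequence $\bar s\in U_Z^t$, and then a subset of $\psi_Z(\bar s)$, each uniformly. By (7), for each of these members we obtain a set as in item 2 with probability at least $n^{-C\sqrt t-O(1)}\,\Omega_t((a/n)^t)$. Since $n\to\infty$, this is a shortcut. □

### 4.2. A long line

We first show that few star coordinates can be parallel, and then that the bases form a matroid when $q\ge3$. Put $C_1=K_1/(\eta_1\theta^2)$. This constant does not depend on $r$.

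**Lemma 5.** *Let $\mathcal E$ be a set of star coordinates such that $S-s+e+e'$ is not a base for any $s\in S$ and $e,e'\in\mathcal E$. Then $|\mathcal E|\le C_1p^rN$.*

**Proof:** Since $S+e$ is a base, the hypothesis implies $s\notin\mathrm{cl}(S-s+e+e')$. Fix $\xi>0$. For a tuple $u$, let $Y_j$ be the set of columns in $Y$ adjacent to its first $j$ seeds. By (2) and (7), only $O(\xi^{-2})$ rows $v\in U_Z$ satisfy
$$\Big|\sum_{y\in Y_{j-1}}M(v,y)M(u_e,y)M(u_{e'},y)\Big|>\xi|Y|.$$
These rows define a rule on $S-s_j+e+e'$. By (R), there is a tuple in a late instance for which, for all $j$ and all $e,e'\in\mathcal E$, the $j$th seed is not such a row.

The indicator of the neighborhood of $v$ is $p+M(v,\cdot)$. Induction on $j$ therefore gives
$$\Big|\sum_{y\in Y_r}M(u_e,y)M(u_{e'},y)-p^r\sum_{y\in Y}M(u_e,y)M(u_{e'},y)\Big|\le r\xi|Y|.$$

Let $f(y)=\sum_{e\in\mathcal E}\operatorname{sign}(P_T(u_x,u_e))\,M(u_e,y)$. The rows $u_e$ are distinct and lie in one cell, so $\sum_{y\in Y}f(y)^2\le K_1|Y||\mathcal E|$. They also lie in the star of $u_x$, so
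$$\theta|\mathcal E|\le\sum_{y:\ \nu_T(y)\le\tau_T}\nu_T(y)M(u_x,y)f(y).$$
The distribution $\nu_T$ is supported on $Y_r$. By Cauchy–Schwarz,
$$\theta^2|\mathcal E|^2\le\tau_T\sum_{y\in Y_r}f(y)^2\le m_T\big(K_1p^r|\mathcal E|+r\xi|\mathcal E|^2\big).$$
Now use $m_T\le N/\eta_1$ and let $\xi\to0$. □

**Lemma 6.** *If $q\ge3$, the bases are the bases of a matroid on $\mathcal I$.*

**Proof:** Let $J+s$ be a base, with $|J|=r$. Since $\mathrm{cl}(J)\ne\mathcal I$, every base contains some $e\notin\mathrm{cl}(J)$. The exchange axiom follows if $J+e$ is a base for each such $e$. Suppose it is not, so that $s\notin\mathrm{cl}(J+e)$. We show that one seed then does the work of two.

Let $\phi$ be a rule witnessing $e\in\mathrm{cl}(J+s)$. For $z\in U^J$ and a sequence $\bar s$ of rows, let $R(z,\bar s)$ consist of the entries $v$ of $\bar s$ together with the elements of all the sets $\phi_Z(z,v)$.

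Fix $t$ and put $\xi=q^{-t}/(2t)$. For a set $R$ of rows, let $\mathrm{Bad}(R)$ consist of those $v\in U_Z$ such that
$$\Big|\sum_{y\in Y\cap\Gamma(R')}M(v,y)\Big|>\xi|Y|\quad\text{for some }R'\subseteq R.$$
By (2) and (7), $|\mathrm{Bad}(R)|=O(2^{|R|}/\xi^2)$. Say that $\bar s\in U^{t-1}$ *spoils* a tuple $u$ if
$$u_e\in\mathrm{Bad}\big(R(u_J,\bar s)\big)\quad\text{or}\quad u_s\in\mathrm{Bad}\big(R(u_J,\bar s)+u_e\big).$$

For each $Z$, take the sequence $\bar s$ that spoils the most tuples. There are only $n^{t-1}$ possible sequences, so the two conditions define rules on $J$ and on $J+e$. Apply (R) with a small $\xi'$. In late instances, at least half of the members of the system have the property that no $\bar s$ spoils more than $2\xi'd^{r+1}$ tuples. Fix such a member.

By convexity, there are $\Omega_t(d^{r+t})$ sequences $(u^1,\dots,u^t)$ in $\mathcal T_Z^t$ whose terms agree on $J$. We count those in which some $u^i$ is spoiled by the $s$-entries of the others. There are $O_t(d^{t-1})$ choices for $i$ and these entries, then at most $2\xi'd^{r+1}$ choices for $u^i$, and then $O_t(1)$ completions. The total is $O_t(\xi'd^{r+t})$. If $\xi'$ is small enough in terms of $t$, then $\Omega_t(d^{r+t})$ sequences remain.

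For a remaining sequence, intersect $Y$ successively with the neighborhoods of $u^1_e,u^1_s,\dots,u^t_e,u^t_s$. Each step multiplies the size by $p$, up to an additive error of $\xi|Y|$. Since $p^{-2}>q_0^2\ge2q_0\ge q$, the final size is at most
$$(p^{2t}+2t\xi)|Y|\le2q^{-t}|Y|.$$

Some value $z$ of $u_J$ is shared by $\Omega_t(d^t)$ remaining sequences. As $J+s$ is a base, these have $\Omega_t(d^t)$ different sequences of $s$-entries. The maps $\psi_Z=R(z,\cdot)$ take $n^{O(1)}$ values, which contradicts Lemma 4. □

**Lemma 7.** *For a suitable $r=r(p,K,\gamma)$, there are a set $J$ of $r-1$ coordinates and $q+1$ further coordinates, any two of which complete $J$ to a base.*

**Proof:** Since $q_0<1/p$, we can choose $r$ so that $p^{-r}/C_1>q_0^{r+1}$ and, if $q\ge3$, Fact C applies in rank $r+1$.

If $q=2$, then $C_1p^r<1$. By Lemma 5, applied to the set of all star coordinates, some $S-s+e+e'$ is a base. Take $J=S-s$ and the coordinates $s,e,e'$.

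If $q\ge3$, consider the matroid of Lemma 6. No star coordinate is a loop, and the star coordinates in one parallel class satisfy the hypothesis of Lemma 5. There are thus at least $p^{-r}/C_1>q_0^{r+1}$ parallel classes, and Fact C gives a $U_{2,q+1}$-minor. Any minor of rank 2 can be obtained by contracting an independent set $J$ of size $r-1$ and deleting elements. This proves the lemma. □

### 4.3. Multiplying the seeds

Take $J$ from Lemma 7. For each member $Z$, fix a value $z$ of $u_J$ shared by $\Omega(d^2)$ tuples. Restrict these tuples to the $q+1$ further coordinates, and number their positions $0,\dots,q$. The restriction is $O(1)$-to-one, so we obtain a set $\mathcal L\subseteq A_Z^{q+1}$ of $\Omega(d^2)$ *lines*.

Combining the rules for the bases in Lemma 7 gives a map $\phi$ from pairs of rows to sets of $O(1)$ rows. Whenever $v,v'$ occupy two different positions of a line, $\phi(v,v')$ contains all entries of that line. As $Z$ varies, only $n^{O(1)}$ maps $\phi$ occur. A *round* enlarges a set of rows by adding $\phi(v,v')$ for all $v,v'$ in the set.

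**Lemma 8.** *For every large $t$, in late instances, each member has a pool of $O(\sqrt t)$ rows with the following property. For $\Omega_t(d^t)$ sequences $\bar s\in A_Z^t$, the pool and $\bar s$ generate at least $q^t/2$ elements of $A_Z$ within $9t$ rounds.*

**Proof:** We first pass to a well-connected set of lines. Call two rows *collinear* if they occupy different positions of a line in $\mathcal L$. Any set of $\Omega(d^2)$ lines can be *pruned*, keeping at least half of them, so that a row occurring in a position occurs there in $\Omega(d)$ lines. To do this, repeatedly delete the lines through a pair (position, row) that is too rare.

Prune $\mathcal L$, and apply Fact D to the pairs of rows in positions 0 and 1. We obtain $\Omega(d)$ rows in position 0, any two of which are joined by $\Omega(d^5)$ walks of length 6 in the collinearity graph. Keep the lines having one of these rows in position 0, and prune again.

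Let $S^*$ be the set of rows now occurring in position 0, and $A^*$ the set occurring in the other positions. Both have size $\Omega(d)$. Each row of $A^*$ is collinear with $\Omega(d)$ rows of $S^*$. Hence any two rows of $A^*$ are joined by $\Omega(d^7)$ walks of length 8.

Next we choose the pool. Say that $w\in A_Z^8$ *carries* $v_0$ to $v_8$ if there are $v_1,\dots,v_7$ such that
$$v_i\in\phi(v_{i-1},w_i)\quad\text{and}\quad v_{i-1}\in\phi(v_i,w_i)\qquad(1\le i\le8).$$
Every walk of length 8 arises from some $w$, obtained by taking a third position of each line used. Given $w$, either endpoint determines the walk up to $O(1)$ choices.

Say that $w$ *serves* $(x,s)\in A^*\times S^*$ if it carries $x$ to a row $x_1$ such that $(s,x_1,\dots,x_q)$ is a retained line for some $x_2,\dots,x_q$. Each $s$ has $\Omega(d)$ suitable rows $x_1$, so each pair is served by $\Omega(d^8)$ sequences $w$. Put $h=\lceil\sqrt t\rceil$. A random choice shows that there are $h$ sequences that together serve all but an $e^{-\Omega(h)}$ fraction of the pairs. Their entries go into the pool.

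For each served pair, fix a line as above and define
$$F_1(x,s)=x,\qquad F_i(x,s)=x_i\quad(2\le i\le q).$$
These values lie in $A^*$. Any two of $s,F_1(x,s),\dots,F_q(x,s)$ determine $(x,s)$ up to $O(h)$ choices. This holds because $x$ and $x_1$ determine each other up to $O(h)$ choices, and two positions determine a line up to $O(1)$ choices.

Finally we run a branching process. Choose $v_\emptyset\in A^*$ and $s_1,\dots,s_t\in S^*$ uniformly and independently. For a word $\omega$ over $\{1,\dots,q\}$ of length $j<t$, set
$$v_{\omega i}=F_i(v_\omega,s_{j+1}),$$
provided that $v_\omega$ is defined and the pair is served. Each level takes at most nine rounds.

Each $v_\omega$ takes any given value with probability $O(h/d)$. Indeed, the letter 1 leaves the row unchanged, while for any other letter the old and new rows determine the seed up to $O(h)$ choices. A given word of length $t$ is therefore undefined with probability $O(the^{-\Omega(h)})$, which is at most $1/8$ for large $t$. With probability at least $3/4$, at least half of these words are defined.

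Consider two words of length $t$ that first differ in letter $j$. Their pair of rows after step $j$ takes any given value with probability $O_t(d^{-2})$, and is independent of the later seeds. Given the later seeds, each subsequent step is $O(h)$-to-one, so only $O_t(d)$ values of this pair lead to equal final rows. The two words thus collide with probability $O_t(1/d)$.

In late instances, the process therefore produces at least $q^t/2$ distinct rows with probability at least $1/2$. Fix a value of $v_\emptyset$ for which this remains true, and add it to the pool. □

**Proof of Theorem 1:** Let $\psi_Z(\bar s)$ be the set generated from the pool and $\bar s$ in $9t$ rounds. It has size $O_t(1)$, and only $n^{O(\sqrt t)}$ maps $\psi_Z$ occur. By Lemma 8 and (8), for $\Omega_t(d^t)$ sequences $\bar s$, the set $A\cap\psi_Z(\bar s)$ has $O(q^{-t}|Y|)$ common neighbors in $Y$. This contradicts Lemma 4. Hence $d$ is bounded in terms of $p$, $K$ and $\gamma$. □

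## 5. Covering the tight bicliques

**Theorem 2.** *For fixed $K\ge1$ and $p,\epsilon,\delta\in(0,1)$,*
$$\log k(\rho_U,\rho_W)\le\frac{\ell_U\ell_W}{\log q}+o(\ell^2).$$

We first bound families of nearly disjoint bicliques, and then cover all bicliques that overlap a given one. Put $\rho=\rho_U\rho_W=2^{-\ell}$. A biclique has *shape* $(\alpha,\beta)$ if $\alpha\le|A|/|U|\le2\alpha$ and $\beta\le|B|/|W|\le2\beta$. It suffices to treat $O(\ell^2)$ shapes, each with $\alpha\ge\rho_U$ and $\beta\ge\rho_W$. Fix one of them.

**Lemma 9.** *For every $0<\gamma\le1$ there is $\kappa=\kappa(p,K,\gamma)>0$ such that the following holds for large $\ell$. A family of $K$-tight bicliques of shape $(\alpha,\beta)$, any two of which share at most $\kappa\beta|W|$ columns, has at most $2^{\ell_U\ell_W/\log q+\gamma\ell^2}$ members.*

**Proof:** Take $D=D(p,40K,\gamma/100)\ge1$ from Theorem 1, and put $\kappa=1/(8D)$. If there is a counterexample, there is one with $2^{O(\ell^2)}$ members. Sample $n=\lceil\rho^{-4}\rceil$ rows and $n$ columns with replacement, treating repeated samples as different vertices.

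Let $\lambda(M)=\|M\|^2/(|U||W|)$. If $M_1,\dots,M_n$ are the sampled rows, then $\frac1n\sum M_i^\top M_i$ has mean $M^\top M/|U|$. Its expected squared Frobenius distance from that mean is at most $|W|^2/n$. Thus sampling rows increases $\lambda$ by at most $3/\sqrt n$ with probability at least $8/9$, and the same holds for columns. With probability at least $7/9$, the sampled matrix has
$$\lambda\le4K\alpha\beta+6\rho^2\le10K\alpha\beta.$$

By Hoeffding's inequality, sampling changes the density of a fixed set by more than $\rho^{3/2}$ with probability at most $2e^{-2/\rho}$. For large $\ell$, we can therefore fix a sample that satisfies the norm bound and preserves, to this accuracy, the densities of all sets $A$, $B$ and $B\cap B'$ from the family.

Trim the sampled bicliques to $a=\lceil\alpha n/2\rceil$ rows and $b=\lceil\beta n/2\rceil$ columns. They are $40K$-tight, and any two share at most $2\kappa\beta n\le b/(2D)$ columns. If $m$ of them lie within $Db$ columns, Cauchy–Schwarz gives
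$$(mb)^2\le Db\Big(mb+\frac{m^2b}{2D}\Big),$$
so $m\le2D$. By Theorem 1, the logarithm of the size of the family is at most
$$\log(2D)+\frac{(\ell_U+1)(\ell_W+1)}{\log q}+\frac{3\gamma}{100}(5\ell)^2.$$
For large $\ell$, this is below the claimed bound. □

**Lemma 10.** *Fix $c,\zeta\in(0,1)$. For each nonempty $B_0\subseteq W$ there is a list of $2^{O(\ell)}$ sets $X\subseteq U$ with the following property. For every $B_1\subseteq B_0$ with $|B_1|\ge c|B_0|$, some $X$ in the list satisfies*
$$|\Gamma(B_1)\setminus X|\le\zeta\rho|U|\qquad\text{and}\qquad|X\setminus\Gamma_\zeta(B_1)|\le\zeta\rho|U|.$$
*The same holds with rows and columns exchanged.*

**Proof:** The *profile* of $B_1$ assigns to each row the fraction of $B_1$ not adjacent to it. Call two sets *close* if their profiles differ by more than $\zeta/2$ on at most $\zeta\rho|U|$ rows. A sequence of columns *represents* $B_1$ if its empirical profile differs from that of $B_1$ by more than $\zeta/4$ on at most $\zeta\rho|U|/2$ rows.

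By the inequalities of Hoeffding and Markov, there is $s=O(\ell)$ such that at least half of the sequences in $B_1^s$ represent $B_1$. These form at least a $c^s/2$ fraction of $B_0^s$. Sets with a common representative are close. Hence a maximal collection of admissible sets $B_2$, no two of them close, has at most $2c^{-s}$ members. The sets $X=\Gamma_{\zeta/2}(B_2)$ form the required list. □

**Proof of Theorem 2:** Fix $\gamma$, put $\zeta=\min(\bar p/2,\epsilon\delta/5)$, and take a maximal family as in Lemma 9. Let $(A,B)$ be any $K$-tight biclique of the given shape. By maximality, some column set $B_0$ of the family meets $B$ in a set $B_1$ of size more than $\kappa\beta|W|$.

Lemma 10, applied to $B_0$, supplies a set $X$ that contains all but $\zeta|A|$ rows of $A$. By (1) and tightness,
$$|X|\le|\Gamma_\zeta(B_1)|+\zeta|A|=O(|A|).$$
Thus $A_1=A\cap X$ has constant density in $X$. Lemma 10, applied to $X$, now supplies a set $B'$ of columns with
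$$|B\setminus B'|\le\zeta|B|,\qquad|B'\setminus\Gamma_\zeta(A_1)|\le\zeta|B|\le2\zeta|B'|.$$

At most a $3\zeta$ fraction of $A_1\times B'$ consists of non-edges. So all but a $3\zeta/\epsilon$ fraction of $A_1$ lies in $\Gamma_\epsilon(B')$. The ε-biclique $(\Gamma_\epsilon(B'),B')$ therefore misses at most a $2\zeta+3\zeta/\epsilon\le\delta$ fraction of $A\times B$.

Each $B_0$ gives rise to only $2^{O(\ell)}$ sets $B'$. Summing over the family and the shapes gives $\log k\le\ell_U\ell_W/\log q+\gamma\ell^2+O_\gamma(\ell)$. Since $\gamma$ is arbitrary, the theorem follows. □

## 6. A matching lower bound

**Theorem 3.** *There is an absolute constant $K_0$ such that, for fixed $K\ge K_0$, $\epsilon<\bar p$ and $\delta<1$,*
$$\log k(\rho_U,\rho_W)\ge\frac{\ell_U\ell_W}{\log q}-O(\ell).$$

**Proof:** Put $i=\lfloor\ell_U/\log q\rfloor$, $j=\lfloor\ell_W/\log q\rfloor$ and $n=q^{i+j}$. Start from the classical orthogonality graph, in which $U=W=\mathbb F_q^{i+j}$ and $u$ is joined to $w$ when $\langle u,w\rangle=0$. Subtracting $1/q$ from its adjacency matrix leaves
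$$M_0(u,w)=\frac1q\sum_{\chi\ne1}\chi(\langle u,w\rangle),$$
where $\chi$ ranges over the nontrivial additive characters of $\mathbb F_q$. Each character gives a matrix with orthogonal rows and norm $\sqrt n$, so $\|M_0\|\le\sqrt n$.

Add each missing edge independently with probability $\mu=(p-1/q)/(1-1/q)$. The matrix $M$ of the new graph has mean $(1-\mu)M_0$. Its deviation from the mean has independent, centered, bounded entries, and so has norm $O(\sqrt n)$ with positive probability (Vershynin, 2018, Theorem 4.4.5). Fix an outcome with $\sigma^2\le K_0n$.

For every subspace $V$ of dimension $j$, the pair $(V,V^\perp)$ is a $K_0$-tight member of $\mathcal B(\rho_U,\rho_W)$. There are at least $q^{ij}$ such subspaces.

Suppose that an ε-biclique $(U',W')$ δ-covers $(V,V^\perp)$, and put $c=1-\delta$. Then $|U'\cap V|\ge cq^j$ and $|W'|\ge cq^i$. By (1), $|U'||W'|=O(n)$, so $|U'|=O(q^j)$.

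Choose a constant $j_0$ with $q^{-j_0}\le c/2$. If $j\le j_0$, the theorem is trivial. Otherwise $U'\cap V$ contains at least $(cq^j/2)^{j-j_0}$ linearly independent sequences of length $j-j_0$. Each such sequence lies in at most $n^{j_0}$ subspaces of dimension $j$. Hence $(U',W')$ covers at most
$$\Big(\frac{2|U'|}{cq^j}\Big)^{j-j_0}n^{j_0}=2^{O(\ell)}$$
of our bicliques. It follows that $k\ge q^{ij}2^{-O(\ell)}$. □

We now return to the question of domination with which we began.

**Corollary 11.** *Fix $K,p,\epsilon,\delta$, and suppose that $G$ has at least one $K$-tight biclique.*

1. *A list of $2^{\ell_U\ell_W/\log q+o(\ell^2)}$ ε-bicliques δ-dominates every member of $\mathcal B(\rho_U,\rho_W)$.*
2. *If $|U|=|W|=n$, a list of $n^{(1/4+o(1))\log_qn}$ ε-bicliques δ-dominates every biclique of $G$.*

*Both leading constants are optimal when $K\ge K_0$, $\epsilon<\bar p$, and δ is sufficiently small in terms of $p$ and ε.*

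**Proof:** The given biclique δ-dominates every biclique with at most $\delta\sigma^2/K$ edges. All other bicliques are $(K/\delta)$-tight, so Theorem 2 gives item 1.

In item 2 we have $\sigma^2\ge\min(p,\bar p)^2n$. The $(K/\delta)$-tight bicliques therefore lie in $O(\log n)$ families $\mathcal B(\rho_U,\rho_W)$ with $\ell=\log n+O(1)$. Apply Theorem 2 to each, using $\ell_U\ell_W\le\ell^2/4$.

In the graph of Theorem 3, every ε-biclique has $O(n)$ edges. If it δ-dominates $(V,V^\perp)$, it also $O(\delta)$-covers it, so the same lower bound applies. For item 2, take $i=j$. □

## 7. Conclusions and future work

Theorems 2 and 3 determine, at every density, the leading term in the logarithm of the number of ε-bicliques needed to account for all tight clusters. Orthogonality graphs over finite fields, with random edges added, are the worst case. In particular, data of density $0.99$ allows no more essentially different tight clusters, to leading order in the exponent, than data of density $1/2$.

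Several questions remain open. Our upper bound is an existence statement with no explicit error term, and we do not know whether the list can be found in time close to this bound. The proof uses tightness and exact bicliques throughout. It does not settle Corollary 11 for graphs whose maximum biclique is far below the eigenvalue bound, or the version in which the clusters to be covered are themselves ε-bicliques. Finally, one may ask whether every graph that nearly attains the bound must contain a large part of an orthogonality graph over $\mathbb F_q$.
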